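# A Lower Bound for Linear Relaxations of the Constrained Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the constrained minimum spanning tree problem, every edge has a length and a weight, and one seeks the lightest spanning tree whose length is within a budget $L$. The approximation scheme of Ravi and Goemans amounts to a linear relaxation with $n^{O(1/\epsilon)}$ inequalities, which depend on the lengths and the budget but not on the weights. We show that relaxations with weight-independent constraints cannot have size polynomial in $n$ and $1/\epsilon$, even if they use auxiliary variables and lose a factor $1+\epsilon$ in both criteria. We construct an $n$-vertex instance with integer lengths at most $n$ on which, for $\epsilon=n^{-2}$, every such relaxation has $n^{\Omega(\sqrt{\log n}/\log\log n)}$ inequalities. The bound holds already for integer weights at most $n$, for which the problem can be solved exactly in polynomial time.

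**Keywords**: Minimum spanning trees, Lagrangean relaxation, extended formulations, approximation schemes, lower bounds.

## 1 Introduction

Let $G$ be an undirected graph on $n$ vertices with edge set $E$, nonnegative integer lengths $l_e$, and a budget $L$. Call a spanning tree *feasible* if its length is at most $L$. For nonnegative weights $w_e$, the *constrained minimum spanning tree problem* asks for a feasible tree of least weight.

Ravi and Goemans [18] find a tree of length at most $(1+\epsilon)L$ that is no heavier than any feasible tree. They enumerate the long edges of the solution and solve a Lagrangean relaxation for each choice. We ask how far a better enumeration or a stronger relaxation can improve this method.

Define an *$(\alpha,\beta)$-relaxation* of $(G,l,L)$ as a polyhedron $P\subseteq\mathbb R^E$ with two properties:

1. $P$ contains the incidence vector of every feasible tree.
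2. For every $w\ge0$, some spanning tree $T$ satisfies $l(T)\le\alpha L$ and $w(T)\le\beta\, w\cdot\xi$ for all $\xi\in P$.

The *size* of a polyhedron is the least number of inequalities in a linear system that projects onto it. Auxiliary variables and equations are free. The system may depend on $G$, $l$ and $L$ in any way, and it need not be efficiently constructible. The weights enter only through the objective function.

In these terms, the argument of [18] gives the following.

**Lemma 1.1** For $0<\epsilon\le1$, every instance with a feasible tree has a $(1+\epsilon,1)$-relaxation of size $n^{O(1/\epsilon)}$.

Our main result is that the size cannot be made polynomial in $n$ and $1/\epsilon$.

**Theorem 1.2** There is a constant $c>0$ such that, for every sufficiently large $n$, the complete graph $K_n$ has lengths and a budget in $\{0,\dots,n\}$ for which every $(1+n^{-2},\,1+n^{-2})$-relaxation has size at least
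$$n^{\,c\sqrt{\log n}/\log\log n}.$$
This holds even if property 2 is required only for weights in $\{0,\dots,n\}$. The same bound holds for the size of the convex hull of the spanning trees of length exactly $L$.

To express the bound in terms of $\epsilon$, take the instance on $\lfloor\epsilon^{-1/2}\rfloor$ vertices and add pendant edges of length zero. For all small $\epsilon$ and all $n\ge\epsilon^{-1/2}$, this gives an $n$-vertex instance whose $(1+\epsilon,1+\epsilon)$-relaxations have size
$$\exp\Big(\Omega\big(\log^{3/2}(1/\epsilon)\,/\log\log(1/\epsilon)\big)\Big).$$
Relaxations of size polynomial in $n$ therefore have worst-case error $\epsilon\ge\exp(-O((\log n\log\log n)^{2/3}))$.

The theorem is unconditional, but it concerns linear programs and not arbitrary algorithms. With polynomially bounded lengths and weights, the matrix-tree theorem solves the problem in polynomial time [2, 11]. It also gives a $(1+\epsilon,1+\epsilon)$-approximation in time polynomial in the input size and $1/\epsilon$ [11]. Thus linear relaxations cannot match these determinant algorithms. We do not prove a matching upper bound on the size.

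### Related work

Hassin and Levin [10] used matroid intersection to obtain an approximation scheme in which the exponent of $n$ does not depend on $\epsilon$. Doron-Arad, Shachnai and Shmerler [6] extended it to other matroid problems. Doron-Arad, Kulik and Shachnai [5] ruled out a fully polynomial scheme for matroids given by an oracle. Their examples are paving matroids, and their argument does not apply to graphs.

Without a budget, the spanning tree polytope has size $O(n^3)$ by a formulation of Martin [15]. Pelleriti and Pokutta [16] recently showed that this is optimal up to logarithmic factors. Pokutta and Van Vyve [17] constructed knapsack polytopes of size $2^{\Omega(\sqrt n)}$. This transfers to the convex hull of feasible trees, but it needs very large lengths: a knapsack polytope with polynomially bounded coefficients has polynomial size, by dynamic programming. We know of no published superpolynomial bound for spanning trees with polynomially bounded lengths.

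The closest results concern matchings. Rothvoss [19] proved an exponential bound for the matching polytope, and Braun and Pokutta [3] excluded fully polynomial relaxation schemes for it. Jia, Svensson and Yuan [12] showed that prescribing the number of red edges makes the bipartite perfect matching polytope exponentially large. For spanning trees, one can prescribe the number of edges in every class of a partition and retain size $O(n^3)$ [8, 15], so a different source of hardness is needed.

Our proof turns a lower bound for local queries into one for linear programs, a strategy due to Chan, Lee, Raghavendra and Steurer [4]. The splitting of rectangles in Section 5 adapts an idea of Göös, Lovett, Meka, Watson and Zuckerman [9] and of Kothari, Meka and Raghavendra [13]. Their theorems do not cover hidden permutations or linear queries, so we prove the version we need. In Section 3 we use a Hamming ball around the all-ones vector, a device familiar from Kříž's work on recurrence [14].

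Section 2 reviews linear relaxations. Section 3 studies a small assignment problem, and Section 4 implements it in a graph. Section 5 proves the main estimate, from which Section 6 derives the theorem.

## 2 Linear relaxations

We first verify Lemma 1.1. Call an edge long if $l_e>\epsilon L$. For each set $F$ of at most $1/\epsilon$ long edges, take the face of the spanning tree polytope whose trees have exactly the long edges $F$. Intersect it with $l\cdot\xi\le L$ to obtain a polytope $P_F$.

A vertex $\xi$ of $P_F$ is either a feasible tree or lies between two trees that differ by a swap of short edges. In the second case both trees have length at most $(1+\epsilon)L$, and one has weight at most $w\cdot\xi$. So the convex hull of the $P_F$ is a $(1+\epsilon,1)$-relaxation. By Balas's theorem [1], the convex hull of $N$ polytopes of size at most $s$ has size at most $N(s+1)$. The lemma follows.

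The same reasoning covers more elaborate enumerations. Suppose that $N$ families of trees, chosen independently of $w$, cover all feasible trees. Suppose that each family fixes some edges and prescribes the number of edges in each class of a partition, as when the bucketing of [10] is applied to the lengths. The least of the $N$ Lagrangean bounds is then the optimum of a linear program of size $O(Nn^3)$. If a scheme proves its guarantee against this bound, Theorem 1.2 shows that $N$ cannot be polynomial in $n$ and $1/\epsilon$.

Our lower bound uses a standard consequence of Yannakakis's factorization argument [20], known as the hyperplane separation bound (see [19]).

**Lemma 2.1** Let $P$ be a polyhedron of size $s$. Take finitely many affine functions $h_x$ that are nonnegative on $P$, and finitely many points $\xi_y\in P$, with $h_x(\xi_y)\le h_{\max}$ for all $x,y$. Let $\Gamma$ be a real matrix whose entries sum to at most $\delta$ on every rectangle $X\times Y$. Then
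$$\sum_{x,y}\Gamma(x,y)\,h_x(\xi_y)\le(s+1)\,h_{\max}\,\delta .$$

**Proof:** By Farkas's lemma, on the solutions of the linear system each $h_x$ is a nonnegative combination of the $s$ slacks and the constant $1$. Evaluating at a preimage of each $\xi_y$ writes the matrix $(h_x(\xi_y))$ as a sum of $s+1$ nonnegative matrices of rank at most one. Each has the form $h_{\max}f(x)f'(y)$, where $f$ and $f'$ take values in $[0,1]$. Thresholding $f$ and $f'$ independently at random shows that $f(x)f'(y)$ is an average of indicators of rectangles. ∎

## 3 A modular assignment problem

Throughout, $p$ is a sufficiently large prime, $\mathbb F=\mathbb F_p$, and $\omega$ is the complex root of unity $\exp(2\pi\sqrt{-1}/p)$. We write $\langle\cdot\rangle$ for the representative of a residue in $\{0,\dots,p-1\}$, and $\mathbf 1$ for an all-ones vector. Put
$$k=10p+1,\qquad g=\lceil1200\ln p\rceil,\qquad t=\lfloor p/(4g)\rfloor,\qquad r=kt+1 .$$

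For a permutation $\sigma$ of $[k]=\{1,\dots,k\}$ and a vector $b\in\mathbb F^k$ with $\sum_ib_i=0$, define
$$\mathrm{cost}(\sigma,b)=\sum_{i=1}^k\langle b_i-\sigma(i)\rangle .$$
Since $1+\dots+k\equiv1\pmod p$, the cost is congruent to $-1$, and hence is at least $p-1$. Let $b^*_i=i+1$ for $i\le2p-1$, and $b^*_i=i$ otherwise. Then $\sum_ib_i^*=0$ and $\mathrm{cost}(\mathrm{id},b^*)=2p-1$.

We encode each residue by a vector with $r$ coordinates. A vector in $\mathbb F^r$ *decodes to* a residue if all but at most $t$ of its coordinates equal that residue. The residue is unique because $r>2t$.

A *pattern* is a pair $z=(\sigma,Z)$, where $\sigma$ is a permutation of $[k]$ and $Z\in\mathbb F^{r\times k}$ has columns summing to zero. The *reference pattern* is $z^*=(\mathrm{id},Z^*)$ with $Z^*=\mathbf 1(b^*)^{\top}$. A pattern is *tight* if it has the form
$$\big(\sigma,\;Z^*+\varphi\,(b-b^*)^\top\big),$$
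where $\sum_ib_i=0$, $\mathrm{cost}(\sigma,b)=p-1$, and $\varphi\in\mathbb F^r$ decodes to $1$. Its $i$th column then decodes to $b_i$. Let $\mathcal Z$ be the set of tight patterns. We have $|\mathcal Z|\le k!\,p^{k+r}\le p^{4r}$.

Identify $\mathbb F^{k-1}$ with the vectors of $\mathbb F^k$ whose last coordinate is zero. A *query* is a triple $q=(I,R,C)$, where $I\subseteq[k]$, and $R\subseteq\mathbb F^r$ and $C\subseteq\mathbb F^{k-1}$ are subspaces. Its size is $|q|=|I|+\dim R+\dim C$. A pattern $(\sigma,Z)$ *agrees with $z^*$ on $q$* if
$$\sigma(i)=i\ \ (i\in I),\qquad u^\top Z=u^\top Z^*\ \ (u\in R),\qquad Zv=Z^*v\ \ (v\in C).$$
Let $\mathcal Z(q)$ be the set of tight patterns that agree with $z^*$ on $q$. The next theorem says that no small query certifies that $z^*$ is not tight.

**Theorem 3.1** If $|q|\le t$, then $\mathcal Z(q)$ is nonempty.

### Proof of Theorem 3.1:

A basis matrix of $R$ has $\dim R\le t$ linearly independent columns. Set $\varphi$ to $1$ in all other coordinates, and solve for the remaining ones so that $\varphi$ is orthogonal to $R$. Then $\varphi$ decodes to $1$, and the conditions for $R$ hold for every $b$.

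Let $\mathcal C$ be the span of $C$ and $\mathbf 1$. It remains to find a permutation $\sigma$ fixing $I$ pointwise and a vector $b$ such that $b-b^*$ is orthogonal to $\mathcal C$ and $\mathrm{cost}(\sigma,b)=p-1$.

*Fixing a few coordinates.* For $S\subseteq[k]$, let $\mathrm{rk}(S)$ be the dimension of the projection of $\mathcal C$ onto $S$. This is a matroid rank function. Choose $J\supseteq I$ minimizing $|J|+g\cdot\mathrm{rk}([k]\setminus J)$, and put $K=[k]\setminus J$. Comparison with $I$ gives
$$|J|\le t+g(t+1)\le3gt\le p-1 .$$
Comparison with $J\cup S$ gives
$$|S|\ge g\,\big(\mathrm{rk}(K)-\mathrm{rk}(K\setminus S)\big)\qquad\text{for all }S\subseteq K .$$
By Edmonds's base packing theorem [7], this condition is equivalent to the existence of $g$ disjoint bases $K_1,\dots,K_g$ of the matroid on $K$.

*A random optimal assignment.* Choose $D\subseteq[2p-1]$ of size $p-1$ containing $J\cap[2p-1]$. Put $b^D_j=j+1$ for $j\in D$, and $b^D_j=j$ otherwise. Let $\sigma$ be a uniformly random permutation fixing $J$ pointwise, and set $b_i=b^D_{\sigma(i)}$. Then $\sum_ib_i=0$, the cost is $|D|=p-1$, and $b$ equals $b^*$ on $J$.

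From now on, restrict all vectors to $K$, and let $\mathcal C_K$ be the projection of $\mathcal C$. The probability that $b-b^*$ is orthogonal to $\mathcal C_K$ equals
$$\frac1{|\mathcal C_K|}\sum_{v\in\mathcal C_K}\mathbb E\,\omega^{v\cdot(b-b^*)} .\tag{1}$$
The summand is constant on each coset of $\mathbb F\mathbf 1$, and equals $1$ on $\mathbb F\mathbf 1$ itself. In each other coset, choose a vector $v$ with the least number $h=\mathrm{wt}(v)$ of nonzero coordinates. We claim that
$$\big|\mathbb E\,\omega^{v\cdot b}\big|\le\theta^{h},\qquad\text{where }\theta=e^{-1/400}.\tag{2}$$

Take a maximal family of disjoint pairs $\{i,i'\}\subseteq K$ with $v_i\ne v_{i'}$. The vector $v$ is constant outside these pairs, so by the choice of $v$ there are at least $h/2$ of them. Keep $\lceil h/4\rceil$ pairs. The distribution of $b$ is invariant under swapping the two entries of any pair. Averaging over these swaps gives
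$$\big|\mathbb E\,\omega^{v\cdot b}\big|\le\mathbb E\prod_{\{i,i'\}}\Big|\cos\Big(\frac{\pi}{p}\big\langle(v_i-v_{i'})(b_i-b_{i'})\big\rangle\Big)\Big| .$$

Reveal $\sigma$ pair by pair. Just before a value $\sigma(i')$ is revealed, at least $(|K|-1)/2\ge9p/2$ values remain available. Each residue occurs at most $13$ times in $b^D$, so $b_{i'}$ takes any given value with conditional probability at most $3/p$. At most $p/6+1$ residues lie within $p/12$ of zero. Hence, with conditional probability at least $0.4$, the factor for this pair is at most $\cos(\pi/12)<0.97$. Its conditional expectation is therefore at most $0.99\le e^{-1/100}$. This proves (2).

*Summing the errors.* By the inequality of arithmetic and geometric means, every $v\in\mathcal C_K$ satisfies
$$\theta^{\mathrm{wt}(v)}\le\prod_{j=1}^g\theta^{\mathrm{wt}(v|_{K_j})}\le\frac1g\sum_{j=1}^g\theta^{\,g\,\mathrm{wt}(v|_{K_j})}.$$
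Projection onto $K_j$ is a bijection from $\mathcal C_K$ to $\mathbb F^{K_j}$, and $\theta^g\le p^{-3}$. Thus
$$\sum_{v\in\mathcal C_K}\theta^{\mathrm{wt}(v)}\le\big(1+(p-1)\theta^g\big)^{\mathrm{rk}(K)}\le(1+p^{-2})^{t+1}<2 .$$
The zero vector contributes $1$, so the bounds (2) sum to less than $1$ over the nonzero cosets. Therefore (1) is positive, and a suitable $\sigma$ exists. ∎

## 4 Implementation in a graph

We now construct one instance, a family of valid inequalities, and a family of feasible trees. Suitable pairs of an inequality and a tree will realize the patterns of Section 3.

Put $d=432r$, $m=2p^d$ and $B=k^2p+1\le p^4$, and let $n\ge p^{6d}$. Partition the vertices of $K_n$ into a set $O=\{0,\dots,kp\}^d$ of *ports* and a set $V$ of remaining vertices. Since $|O|\le p^{3d}$, we have $|V|\ge n/2$. For $o\in\mathbb Z^d$, let
$$\ell(o)=\sum_{s=1}^do_sB^{s-1}.$$
An edge between $V$ and a port $o$ has length $\ell(o)$. All other edges have length zero. The budget is $L=\ell(kp\mathbf 1)$, so all lengths are at most $L<p^{4d}$.

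### 4.1 The inequalities

A *list* is an element of $V^m$. Let $\mathcal X$ be the set of tuples $x=(M;x_1,\dots,x_k)$, where $M\in\mathbb F^{r\times d}$ and each $x_j$ is a list. Call $x$ *proper* if its $km$ vertices are distinct. For proper $x$, let $U_j$ be the set of vertices in $x_j$.

Define edge costs $c_x$ as follows, reducing ports modulo $p$ when they are multiplied by $M$.

- An edge between $U_j$ and a port $o$ costs $\langle b-j\rangle$ if $Mo$ decodes to a residue $b$.
- Every other edge between $V$ and $O$ costs $p$.
- Edges inside $V$ or inside $O$ cost zero.

For a nonempty vertex set $S$ and a spanning tree $T$, let $\mathrm{def}_T(S)=|S|-1-|T\cap E(S)|\ge0$, where $E(S)$ is the set of edges inside $S$. Put
$$F_x(T)=c_x(T)+p\Big(\mathrm{def}_T(O)+\sum_{j=1}^k\big(\mathrm{def}_T(U_j)+\mathrm{def}_T(U_j\cup O)\big)\Big),$$
$$H_x(T)=F_x(T)+p\,(L-l(T))-(p-1).$$

**Lemma 4.1** Let $x$ be proper. Every feasible tree satisfies $H_x(T)\ge0$. Moreover, there are integer weights $w_x$ in $[0,p^{5d}]$ and a number $\gamma_x$ such that $H_x(T)=w_x(T)-\gamma_x$ for all spanning trees $T$.

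**Proof:** The inequality is immediate if $l(T)<L$ or $F_x(T)\ge p$. Otherwise $l(T)=L$ and all the deficiencies in $F_x(T)$ vanish. So $T$ has exactly one edge from each $U_j$ to a port $o_j$. It has no other edge between $V$ and $O$, and each $Mo_j$ decodes to some $b_j$.

The entries of $\sum_jo_j$ are less than $B$, so $l(T)=L$ forces $\sum_jo_j=kp\mathbf 1$. Hence $\sum_jMo_j=0$. Since $r>kt$, there is a coordinate in which every $Mo_j$ equals $b_j$, and so $\sum_jb_j=0$. Therefore $F_x(T)=\mathrm{cost}(\mathrm{id},b)\ge p-1$.

Finally, $H_x$ is affine in the incidence vector of $T$, with integer coefficients between $-p(k+1+L)$ and $p$. Adding $p(k+1+L)$ to each coefficient changes its value on all spanning trees by the same amount, and gives $w_x$. ∎

### 4.2 The trees

A *marked array* is an array $(a_{ij})\in V^{m\times m}$ together with a marked row $i_0\in[m]$. Its *centre* is $a_{i_01}$. Let $\mathcal Y$ be the set of tuples $y=(\Lambda;y_1,\dots,y_k)$, where $\Lambda\in\mathbb F^{d\times k}$ has columns summing to zero and each $y_i$ is a marked array. Call $y$ *proper* if its $km^2$ vertices are distinct.

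For $i<k$, let $o_i\in\{0,\dots,p-1\}^d$ represent the $i$th column of $\Lambda$. Let $o_k=kp\mathbf 1-\sum_{i<k}o_i$. This is a port that represents the last column. For proper $y$, the spanning tree $T_y$ consists of:

- a fixed path through $O$;
- for each $i$, a star joining the centre of $y_i$ to the other vertices of $y_i$;
- for each $i$, the edge from the centre of $y_i$ to $o_i$;
- edges joining all unused vertices of $V$ to the centre of $y_1$.

Its length is exactly $L$.

### 4.3 Realizing a pattern

Draw a uniform marked array $\bar y$. Form a list $\bar x$ by taking the centre from the marked row, and an independent uniformly chosen entry from each other row, in the order of the rows. Let $\nu$ be the distribution of $(\bar x,\bar y)$. Both of its marginals are uniform. Let $\kappa(\bar x,\bar y)$ be the density of $\nu$ with respect to the uniform distribution on pairs.

The list lies in the star of the array and contains its centre. Nevertheless, the two are only weakly correlated. All $L^2$ norms below are taken with respect to uniform probability measures.

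**Lemma 4.2** The operator with kernel $\kappa-1$ has $L^2$ norm at most $\lambda:=\sqrt{2/m}=p^{-d/2}$.

**Proof:** We must bound the map $f\mapsto\mathbb E_\nu[f(\bar x)\mid\bar y]$ on functions of mean zero. Identify $V$ with a cyclic group. A character $f=f_1\otimes\dots\otimes f_m$ of $V^m$ is mapped to
$$f_{i_0}(a_{i_01})\prod_{i\ne i_0}\Big(\frac1m\sum_{j=1}^mf_i(a_{ij})\Big).$$
Fix $i_0$. The rows are independent, and two distinct characters give orthogonal factors in any row where they differ. Their images are therefore orthogonal. The image of $f$ has squared norm $m^{-h}$, where $h$ counts the nontrivial $f_i$ with $i\ne i_0$. If $f$ is nontrivial, then $h=0$ for at most one $i_0$. Averaging over $i_0$, the images remain orthogonal and have squared norm at most $2/m$. ∎

For a pattern $z=(\sigma,Z)$, let $\mu_z$ be the nonnegative measure on $\mathcal X\times\mathcal Y$ whose density with respect to the uniform distribution is
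$$p^{r(k-1)}\cdot[M\Lambda=Z]\cdot\prod_{i=1}^k\kappa(x_{\sigma(i)},y_i).$$
Here the brackets denote an indicator.

**Lemma 4.3** Suppose that $\mu_z(x,y)>0$ and $y$ is proper. Then $x$ is proper. If $z=z^*$, then $H_x(T_y)=p$. If $z$ is tight, then $H_x(T_y)=0$.

**Proof:** The list $x_{\sigma(i)}$ takes one vertex from each row of $y_i$, including the centre. So $x$ is proper and all the deficiencies in $F_x(T_y)$ vanish. The edge from $U_{\sigma(i)}$ to $O$ ends at $o_i$, and $Mo_i$ is the $i$th column of $Z$. If these columns decode to $b_1,\dots,b_k$, then $H_x(T_y)=\mathrm{cost}(\sigma,b)-(p-1)$. ∎

## 5 The rectangle bound

We now show that a rectangle cannot have appreciable mass under $\mu_{z^*}$ while avoiding the tight patterns.

**Theorem 5.1** For all $X\subseteq\mathcal X$ and $Y\subseteq\mathcal Y$,
$$\mu_{z^*}(X\times Y)\le2\sum_{z\in\mathcal Z}\mu_z(X\times Y)+p^{-9rt}.$$

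Put $A=p^{3r}$ and $Q=A^{24}$, so that $\lambda=Q^{-3}$.

### 5.1 Restrictions

Let $q=(I,R,C)$ be a query. The *$q$-view* of $x$ consists of the lists $x_i$ for $i\in I$ and the vectors $u^\top M$ for $u\in R$. The $q$-view of $y$ consists of the arrays $y_i$ for $i\in I$ and the vectors $\Lambda v$ for $v\in C$. A *restriction* $\rho$ for $q$ is any pair of such views. Under $\Pr_\rho$ and $\mathbb E_\rho$, the points $x$ and $y$ are independent and uniform among those with the given views.

If $z=(\sigma,Z)$ agrees with $z^*$ on $q$, define
$$\mu_{z,\rho}(X,Y)=p^{r(k-1)}\,\mathbb E_\rho\Big([x\in X]\,[y\in Y]\,[M\Lambda=Z]\prod_{i\notin I}\kappa(x_{\sigma(i)},y_i)\Big).$$
For the query of size zero, this is $\mu_z(X\times Y)$.

A query $q'=(I',R',C')$ *extends $q$ by $h$* if it contains $q$ componentwise and $|q'|=|q|+h$. There are at most $(k+p^r+p^k)^h\le A^h$ such queries.

Extend $\rho$ to a random restriction $\rho'$ for $q'$ by making the following choices independently. Draw $(x_i,y_i)$ from $\nu$ for each $i\in I'\setminus I$, and draw the new values $u^\top M$ and $\Lambda v$ from their distributions under $\Pr_\rho$. Each of the two views in $\rho'$, taken alone, is distributed as under $\Pr_\rho$. If $z$ agrees with $z^*$ on $q'$, then $\sigma$ fixes $I'$ pointwise, and therefore
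$$\mu_{z,\rho}(X,Y)=\mathop{\rm avg}_{\rho'}\ \mu_{z,\rho'}(X,Y),\tag{3}$$
where avg denotes expectation over the choice of $\rho'$.

Call $x$ *admissible* for $\rho$ if it has the prescribed view and $M(\Lambda v)=Z^*v$ for all $v\in C$, with $\Lambda v$ read from $\rho$. Call $y$ admissible if it has the prescribed view and $(u^\top M)\Lambda=u^\top Z^*$ for all $u\in R$, with $u^\top M$ read from $\rho$. Deleting inadmissible points from $X$ and $Y$ changes none of the values $\mu_{z,\rho}(X,Y)$.

Finally, put
$$N_q=p^{\,r(k-1)-(r-\dim R)(k-1-\dim C)}\le A^{|q|}.$$

**Lemma 5.2** Let $z$ agree with $z^*$ on $q$, and let $X$ and $Y$ consist of points admissible for a restriction $\rho$ for $q$.

(a) We have $\mu_{z,\rho}(X,Y)\le2N_q\sqrt{\Pr_\rho(X)\Pr_\rho(Y)}$.

(b) Let $\alpha,\beta\ge0$. Suppose that, whenever $q'$ extends $q$ by $h\ge1$, the conditional probability of $X$ under $\Pr_\rho$ given any $q'$-view is at most $Q^h\alpha$, and that of $Y$ is at most $Q^h\beta$. Then
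$$\big|\mu_{z,\rho}(X,Y)/N_q-{\Pr}_\rho(X){\Pr}_\rho(Y)\big|\le\alpha\beta/12 .$$

**Proof:** Choose complements $\bar R$ of $R$ in $\mathbb F^r$ and $\bar C$ of $C$ in $\mathbb F^{k-1}$. For admissible $x$ and $y$, the form $u^\top(M\Lambda-Z)v$ vanishes whenever $u\in R$ or $v\in C$. So $M\Lambda=Z$ holds exactly when the form vanishes on $\bar R\times\bar C$. Hence
$$p^{r(k-1)}[M\Lambda=Z]=N_q\sum_{W\in\bar R\otimes\bar C}\omega^{W\cdot(M\Lambda-Z)},$$
where the dot is the entrywise inner product of matrices. Also,
$$\prod_{i\notin I}\kappa(x_{\sigma(i)},y_i)=\sum_{S\subseteq[k]\setminus I}\ \prod_{i\in S}\big(\kappa(x_{\sigma(i)},y_i)-1\big).$$
This expands $\mu_{z,\rho}(X,Y)/N_q$ into terms indexed by pairs $(S,W)$. The term $(\emptyset,0)$ equals $\Pr_\rho(X)\Pr_\rho(Y)$. The number of terms with $|S|+\operatorname{rank}W=h$ is at most $(h+1)p^{2rh}\le A^h$.

Consider such a term. Write $W=\sum_{s=1}^ju_sv_s^\top$, with linearly independent $u_s\in\bar R$ and linearly independent $v_s\in\bar C$. The kernel of the term depends on $x$ only through
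$$(x_{\sigma(i)})_{i\in S},\quad(u_s^\top M)_{s\le j},$$
and on $y$ only through
$$(y_i)_{i\in S},\quad(\Lambda v_s)_{s\le j}.$$
Under $\Pr_\rho$ all these variables are independent and uniform, since both $S$ and $\sigma(S)$ avoid $I$.

Up to a constant of modulus one, the kernel is a tensor product of $|S|$ copies of $\kappa-1$ and $j$ copies of the Fourier kernel on $\mathbb F^d$. The Fourier kernel has operator norm $p^{-d/2}=\lambda$. By Lemma 4.2, the term has modulus at most $\lambda^h\|f\|_2\|f'\|_2$, where $f$ and $f'$ are the conditional probabilities of $X$ and $Y$ given the displayed variables.

For (a), use $\|f\|_2^2\le\Pr_\rho(X)$, $\|f'\|_2^2\le\Pr_\rho(Y)$, and $\sum_{h\ge0}(A\lambda)^h\le2$.

For (b), observe that conditioning on either displayed set of variables is the same as conditioning on a view for some query that extends $q$ by $h$. So $f\le Q^h\alpha$ and $f'\le Q^h\beta$. The terms with $h\ge1$ have total modulus at most $\alpha\beta\sum_{h\ge1}(A\lambda Q^2)^h\le\alpha\beta/12$. ∎

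### Proof of Theorem 5.1:

For a restriction $\rho$ for $q$, define the *excess*
$$e_\rho(X,Y)=\mu_{z^*,\rho}(X,Y)-2\sum_{z\in\mathcal Z(q)}\mu_{z,\rho}(X,Y).$$
It is additive over partitions of $X\times Y$ into rectangles. If $q'$ extends $q$, then $\mathcal Z(q')\subseteq\mathcal Z(q)$, so (3) gives
$$e_\rho(X,Y)\le\mathop{\rm avg}_{\rho'}\ e_{\rho'}(X,Y).\tag{4}$$

Let $\zeta_s$ be the least nonnegative number such that
$$e_\rho(X,Y)\le\zeta_s\big({\Pr}_\rho(X){\Pr}_\rho(Y)\big)^{1/4}$$
for all restrictions for queries of size $s$ and all $X,Y$. It suffices to consider sets of admissible points. Lemma 5.2(a) gives $\zeta_s\le2A^s$. We claim that, for $s\le t$,
$$\zeta_s\le2^{-1/4}\zeta_s+2\sum_{h\ge1}A^{-5h}\zeta_{s+h}.\tag{5}$$

Fix a query $q$ of size $s\le t$, a restriction $\rho$ for it, and sets $X,Y$ of admissible points with probabilities $\alpha,\beta>0$. Call $x\in X$ *heavy* if, for some $q'$ extending $q$ by $h\ge1$, the conditional probability of $X$ given the $q'$-view of $x$ exceeds $Q^h\alpha$. Assign each heavy point to one such query. This partitions $X$ into sets $X_{q'}$ and a set $X_0$ of points that are not heavy. Partition $Y$ in the same way, using $\beta$. Then $X\times Y$ is the disjoint union of $X_0\times Y_0$, the rectangles $X_{q'}\times Y$, and the rectangles $X_0\times Y_{q'}$.

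*The heavy rectangles.* Let $q'$ extend $q$ by $h$. The probability $\Pr_{\rho'}(X_{q'})$ vanishes unless $\Pr_{\rho'}(X)>Q^h\alpha$. Therefore
$$\mathop{\rm avg}_{\rho'}\sqrt{{\Pr}_{\rho'}(X_{q'})}\le\mathop{\rm avg}_{\rho'}\frac{\Pr_{\rho'}(X)}{\sqrt{Q^h\alpha}}=Q^{-h/2}\sqrt\alpha .$$
By concavity, the average of $\sqrt{\Pr_{\rho'}(Y)}$ is at most $\sqrt\beta$. Now (4) and the Cauchy–Schwarz inequality give
$$e_\rho(X_{q'},Y)\le\zeta_{s+h}\mathop{\rm avg}_{\rho'}\big({\Pr}_{\rho'}(X_{q'}){\Pr}_{\rho'}(Y)\big)^{1/4}\le\zeta_{s+h}\,Q^{-h/4}(\alpha\beta)^{1/4}.$$
This step does not require the two views in $\rho'$ to be independent. The same bound holds for $e_\rho(X_0,Y_{q'})$. There are at most $A^h$ choices of $q'$, and $Q^{-1/4}=A^{-6}$. These rectangles thus account for the sum in (5).

*The remaining rectangle.* Let $\alpha_0$ and $\beta_0$ be the probabilities of $X_0$ and $Y_0$. If $\alpha_0\beta_0\le\alpha\beta/2$, then by definition
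$$e_\rho(X_0,Y_0)\le2^{-1/4}\zeta_s(\alpha\beta)^{1/4}.$$

Otherwise we apply Lemma 5.2(b) to $X_0$ and $Y_0$, with the numbers $\alpha$ and $\beta$. Its hypothesis holds because these sets have no heavy points. For every $z$ that agrees with $z^*$ on $q$, it gives
$$\tfrac23N_q\alpha_0\beta_0\le\mu_{z,\rho}(X_0,Y_0)\le\tfrac43N_q\alpha_0\beta_0 .$$
By Theorem 3.1, at least one such $z$ is tight. Hence $e_\rho(X_0,Y_0)\le0$. This proves (5).

*Solving the recurrence.* From (5) we get $\zeta_s\le13\sum_{h\ge1}A^{-5h}\zeta_{s+h}$ for $s\le t$. It follows that
$$\zeta_s\le2A^{4s-3(t+1)}\qquad\text{for all }s.$$
For $s>t$ this is implied by $\zeta_s\le2A^s$. For $s\le t$ it follows by downward induction, because $13\sum_{h\ge1}A^{-h}\le1$. In particular, $\zeta_0\le A^{-3t}=p^{-9rt}$, which is the required bound. ∎

## 6 The lower bound for approximation schemes

We now prove Theorem 1.2. Given a large $n$, let $p$ be the largest prime with $p^{6d}\le n$, where $d$ is the function of $p$ defined above. Since $d\log p=\Theta(p^2)$, Bertrand's postulate gives $\log n=\Theta(p^2)$. Consequently,
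$$r\log p=\Theta(\log n),\qquad t=\Theta\big(\sqrt{\log n}/\log\log n\big).\tag{6}$$
Take the instance of Section 4. Its lengths, its budget and the weights $w_x$ all lie in $\{0,\dots,n\}$.

Let $\epsilon=n^{-2}$, and let $P$ be a $(1+\epsilon,1+\epsilon)$-relaxation of size $s$. For proper $x$, let $T$ be the tree that property 2 provides for $w_x$. Since $\epsilon L<1$ and lengths are integers, $T$ is feasible. By Lemma 4.1, every $\xi\in P$ satisfies
$$w_x\cdot\xi\ge(1-\epsilon)\,w_x(T)\ge\gamma_x-\epsilon np^{5d}\ge\gamma_x-p^{-d}.$$
Thus $h_x(\xi)=w_x\cdot\xi-\gamma_x+p^{-d}$ is nonnegative on $P$. For proper $y$, the incidence vector $\xi_y$ of $T_y$ lies in $P$, and
$$h_x(\xi_y)=H_x(T_y)+p^{-d}\le p(2k+2)n\le n^2 .$$

Apply Lemma 2.1 to the proper $x$ and $y$, with
$$\Gamma=\mu_{z^*}-2\sum_{z\in\mathcal Z}\mu_z .$$
By Theorem 5.1, we may take $\delta=p^{-9rt}$.

It remains to bound the left side of Lemma 2.1 from below. Apply Lemma 5.2(b) to the query of size zero, with $X=\mathcal X$, $Y=\mathcal Y$ and $\alpha=\beta=1$. It shows that every $\mu_z$ has total mass between $11/12$ and $13/12$. After normalization, the arrays $y_1,\dots,y_k$ are independent and uniform under $\mu_{z^*}$. So the improper $y$ carry a fraction at most $(km^2)^2/|V|\le1/4$ of its mass. Lemma 4.3 and the bound $|\mathcal Z|\le p^{4r}\le p^d$ now give
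$$\sum_{x,y}\Gamma(x,y)\,h_x(\xi_y)\ge\frac p2-2\cdot\frac{13}{12}\,|\mathcal Z|\,p^{-d}\ge1 .$$
Therefore $s+1\ge p^{9rt}/n^2$. By (6), this is $n^{\Omega(\sqrt{\log n}/\log\log n)}$.

The argument used property 2 only for the weights $w_x$. It also applies to the convex hull of the trees of length exactly $L$, since that polytope contains every $\xi_y$ and every $h_x$ is nonnegative on it. Theorem 1.2 follows. ∎
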